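# On the Shape of Generalized Hessians in Risk-Neutral Bi-level Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the random right-hand side of a bi-level stochastic linear program has a bounded density and a bounded support, the leader's expected cost has a Lipschitz gradient in the interior of its domain. We ask which sets of matrices can be its generalized Hessian. Under these assumptions, the generalized Hessian is an explicit zonotope with rank-one generators at almost every point, and even at almost every point of any $C^1$ hypersurface. Every such zonotope occurs on an open set. At an arbitrary point, the generalized Hessian lies between two homothetic copies of the zonotope. Nevertheless, every compact convex set of symmetric matrices with nonempty interior occurs at some point of some instance. For two leader variables, we obtain a complete classification. The associated second-order sufficient condition is coNP-hard to verify in general, but for almost every cost vector of the leader it reduces to the definiteness of one matrix on a subspace.

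**Keywords** Bi-level stochastic linear programming · Generalized Hessians · Zonotopes · Ridge functions · Second-order optimality conditions

**Mathematics Subject Classification** 90C15 · 49J52 · 91A65

## 1 Introduction

We consider the expected cost of a leader in a bi-level linear program whose lower-level right-hand side is random and is observed only by the follower. This functional is continuously differentiable for integrable, absolutely continuous distributions [3]. Claus [4] proved that its gradient is Lipschitz continuous if the density and the support are bounded. Using [11], he derived a sufficient optimality condition that requires every matrix in the generalized Hessian to be positive definite on a cone. This raises the question of which sets of matrices one actually has to examine.

Lipschitz continuity alone gives little guidance, since every nonempty compact convex set of matrices is the Clarke Jacobian of a Lipschitz mapping [1]. The general calculus of generalized Hessians [9] provides inclusions, which can be strict even for sums of squared positive parts of affine functions. Conditions for equality in that special case are given in [6]. Second-order properties of expected recourse functions are used in stability analysis (see [5]), and derivatives of probabilities are classically expressed by surface integrals of sufficiently regular densities [15]. We are not aware of an earlier description of the generalized Hessian for merely bounded densities, even for two-stage programs.

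Our main result shows that, under the assumptions of [4], the generalized Hessian is almost everywhere a sum of finitely many segments with rank-one directions. It need not be a singleton at any point of a given ball. We also determine the affine hulls that are possible at exceptional points, as well as those in which every compact convex set of full relative dimension occurs. The proofs rest on the observation that the Hessian is locally a finite sum of ridge functions, up to an error that vanishes at the reference point. The idea that irregularities of ridge functions with different directions cannot cancel is familiar from approximation theory [12, Chapter 2]. We need the stronger fact that they can be made to coincide, which we obtain from the continuity argument behind Steinhaus' theorem [14].

Section 2 introduces the model, and Sect. 3 states the results. Sections 4 and 5 prepare the proofs, which follow in Sect. 6. The optimality condition is treated in Sect. 7, and Sect. 8 records what remains open.

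## 2 Model and Notation

Let $A\in\mathbb R^{s\times m}$, $T\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$ and $d,q\in\mathbb R^m$. The leader's cost in the optimistic model is $f(x,z)=c^\top x+\varphi(Tx+z)$, where

$$\varphi(b):=\min_y\Big\{q^\top y:\ y\in\operatorname*{Argmin}_{y'}\{d^\top y':Ay'\le b\}\Big\}.$$

Set $\mathcal C:=\{b:Ay\le b\text{ for some }y\}$. For a random vector $Z$ with law $\mu_Z$, define

$$Q_{\mathbb E}(x):=\mathbb E[f(x,Z)],\qquad U:=\operatorname{int}\{x:Tx+\operatorname{supp}\mu_Z\subseteq\mathcal C\}.$$

We call an instance *admissible* if $f$ is finite somewhere and $\mu_Z$ has a bounded support and a bounded Lebesgue density. We then fix a Borel density $\rho$ with $0\le\rho\le\alpha$ that vanishes outside a ball of radius $R$.

**Theorem 2.1** ([4, Theorem 3.1]) *For any admissible instance, $Q_{\mathbb E}$ has a Lipschitz continuous gradient on $U$.*

Let $\mathcal D\subseteq U$ be the set where $\nabla Q_{\mathbb E}$ is differentiable. The generalized Hessian is

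$$\partial^2Q_{\mathbb E}(x):=\operatorname{conv}\Big\{\lim_k\nabla^2Q_{\mathbb E}(x_k):\ x_k\in\mathcal D,\ x_k\to x\Big\}.\tag{1}$$

It is a nonempty compact convex subset of the space $\mathbb S^n$ of symmetric matrices, which we equip with the Frobenius norm, and its graph is closed. By a theorem of Warga [16] (see also [7]), removing any Lebesgue null set from $\mathcal D$ does not change (1).

We use the following facts from [3] and [4, Sect. 2]. The function $\varphi$ is finite and Lipschitz continuous on $\mathcal C$. Moreover, there are finitely many regular base matrices $\hat A_B$ and vectors $\hat q_B$ such that $\mathcal C$ is the union of the cones $\{b:\hat A_B^{-1}b\ge0\}$ and

$$\varphi(b)=\min_B\{\hat q_B^\top\hat A_B^{-1}b:\ \hat A_B^{-1}b\ge0\}\qquad(b\in\mathcal C).$$

Consider the hyperplanes orthogonal to the rows of the matrices $\hat A_B^{-1}$ and to the nonzero differences of the vectors $\hat q_B^\top\hat A_B^{-1}$. Each open chamber of this arrangement is either disjoint from $\mathcal C$ or contained in $\mathcal C$, and in the latter case $\varphi$ is linear on it.

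Let $W$ be a relatively open $(s-1)$-dimensional face between two chambers in $\mathcal C$, with unit normal $u_W$. As $\varphi$ is continuous, its gradient jumps by $\kappa_Wu_W$ for some $\kappa_W\in\mathbb R$ when $W$ is crossed in the direction $u_W$. We call $W$ a *wall* if $\kappa_WT^\top u_W\ne0$. If there are no walls, $Q_{\mathbb E}$ is affine on $U$.

Choose pairwise nonparallel unit vectors $a_1,\dots,a_J\in\mathbb R^n$ that represent the lines $\mathbb RT^\top u_W$ of the walls. For $x\in\mathbb R^n$, put

$$\lambda_W(x):=\int_{W-Tx}\rho\,d\mathcal H^{s-1},\qquad\gamma_j(x):=\sum_{W:\ T^\top u_W\in\mathbb Ra_j}\kappa_W\|T^\top u_W\|^2\lambda_W(x),\tag{2}$$

where $\mathcal H^k$ denotes the Hausdorff measure. These are bounded Borel functions. Finally, define

$$\underline\gamma_j(x):=\operatorname*{ess\,lim\,inf}_{t\to0}\gamma_j(x+ta_j),\qquad\overline\gamma_j(x):=\operatorname*{ess\,lim\,sup}_{t\to0}\gamma_j(x+ta_j),$$

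$$\mathcal I_j(x):=[\underline\gamma_j(x),\overline\gamma_j(x)]\,a_ja_j^\top,\qquad\mathcal Z(x):=\sum_{j=1}^J\mathcal I_j(x).$$

A *rank-one zonotope* is a finite Minkowski sum of sets $[t,t']\,aa^\top$ with $t\le t'$ and $a\in\mathbb R^n$. Since $t=t'$ is allowed, this class is closed under translations in $\mathbb S^n$.

## 3 Main Results

We begin with an example in which $\partial^2Q_{\mathbb E}(x)$ and $\mathcal Z(x)$ differ. The phenomenon is the one discussed in [6].

**Example 3.1** Let $n=2$, let $J\ge3$ be odd and set $a_j=(\cos\frac{2\pi j}J,\sin\frac{2\pi j}J)^\top$. Write $t^+:=\max\{t,0\}$. Lemma 4.1 below, applied with uniform distributions on $[0,1]$, gives an admissible instance for which

$$Q_{\mathbb E}(x)=\text{const}+\tfrac12\sum_j\big((a_j^\top x)^+\big)^2,\qquad\gamma_j(x)=\mathbf 1_{[0,1]}(a_j^\top x)$$

near the origin. A line through the origin that contains no $a_j$ has $(J-1)/2$ of these vectors on one side and $(J+1)/2$ on the other. Hence the traces of the matrices in $\partial^2Q_{\mathbb E}(0)$ fill an interval of length one, whereas those in $\mathcal Z(0)$ fill $[0,J]$. After adding dummy variables, the two sets differ along a subspace of codimension two in any dimension $n\ge2$.

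Our main result shows that such points are exceptional for every admissible instance.

**Theorem 3.1** *For any admissible instance, there is a meagre Lebesgue null set $N\subset\mathbb R$, independent of $c$, such that (a) and (b) hold for all $x\in U$ with*

$$S(x):=\operatorname{span}\{a_j:a_j^\top x\in N\}.$$

*(a) There is a nonempty compact convex set $K(x)\subset\mathbb S^n$ of matrices with range in $S(x)$ such that*

$$\partial^2Q_{\mathbb E}(x)=K(x)+\sum_{j:\ a_j\notin S(x)}\mathcal I_j(x).$$

*(b) If $\dim S(x)\le1$, then*

$$\partial^2Q_{\mathbb E}(x)=\mathcal Z(x).\tag{3}$$

*In particular, (3) holds outside a meagre null subset of $U$, and $\mathcal H^{n-1}$-almost everywhere on every $C^1$ hypersurface in $U$.*

*(c) Conversely, for every rank-one zonotope $K$ there is an admissible instance with $\partial^2Q_{\mathbb E}(x)=K$ whenever $\|x\|<1$.*

Thus, a set occurs as the generalized Hessian on a set of positive measure if and only if it is a rank-one zonotope. The next result applies at every point.

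**Theorem 3.2** *Consider an admissible instance with $J\ge1$ and let $x\in U$. Then $\partial^2Q_{\mathbb E}(x)$ contains a translate of each $\mathcal I_j(x)$, and*

$$M+\tfrac1J\mathcal Z(x)\subseteq\partial^2Q_{\mathbb E}(x)\subseteq\mathcal Z(x)$$

*for some $M\in\mathbb S^n$. If the vectors $a_j$ with $\underline\gamma_j(x)<\overline\gamma_j(x)$ are linearly independent, then (3) holds.*

By Example 3.1, the factor $1/J$ is optimal for odd $J$.

**Corollary 3.1** *Consider an admissible instance. If $\partial^2Q_{\mathbb E}(x)$ is not a singleton, the same is true on a neighborhood of $x$ in some hyperplane $x+a_j^\perp$. Consequently, if $Q_{\mathbb E}$ is $C^2$ outside a relatively closed $\mathcal H^{n-1}$-null subset of $U$, it is $C^2$ on $U$.*

Call a set *attainable* if it equals $\partial^2Q_{\mathbb E}(x)$ for some admissible instance and some $x\in U$. The *direction space* of a convex set $K$ is $\operatorname{span}(K-K)$. By Theorems 3.1(c) and 3.2, a subspace of $\mathbb S^n$ is the direction space of an attainable set if and only if it is spanned by rank-one matrices.

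For a subspace $V\subseteq\mathbb S^n$, let $\operatorname{ran}V$ be the sum of the ranges of its elements. We call $V$ *flexible* if, for any finitely many proper subspaces $S_1,\dots,S_k$ of $\operatorname{ran}V$,

$$V=\operatorname{span}\{aa^\top\in V:\ a\notin S_1\cup\dots\cup S_k\}.$$

The space $\mathbb S^n$ is flexible, as the complement of such a union is dense. For $n\ge2$, the space of diagonal matrices is not.

**Theorem 3.3** *Let $V$ be a subspace of $\mathbb S^n$. All nonempty compact convex sets with direction space $V$ are attainable if and only if $V$ is flexible.*

*In particular, every compact convex set $K\subset\mathbb S^n$ with nonempty interior is attainable. If such a set consists of positive definite matrices, it is attained by a two-stage instance, i.e., with $d=q$.*

**Corollary 3.2** *A nonempty compact convex subset of $\mathbb S^2$ is attainable if and only if it is a point, a segment with rank-one direction, a parallelogram whose edges have rank-one directions, or a set with nonempty interior.*

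**Remark 3.1** For $n\ge2$, the restrictions above fail for general functions with Lipschitz gradient. Near the origin, $\frac12\|x\|^2\sin\log\log(1/\|x\|)$ is smooth except at $0$, where its generalized Hessian is $[-1,1]I_n$.

For a counterpart to Theorem 3.1, let $u_0(x)=((1-\|x\|^2)^+)^3$. Take disjoint balls with centers $x_i$ and radii $r_i\to0$ that accumulate at every point of a nowhere dense compact set of positive measure. On that set, the generalized Hessian of $\sum_ir_i^2u_0((x-x_i)/r_i)$ is $\operatorname{conv}\nabla^2u_0(\mathbb R^n)$. This set is invariant under conjugation by rotations and contains nonscalar matrices, so it is not a polytope.

## 4 On the Hessian and the Wall Integrals

Fix an admissible instance. Write $\gamma:=(\gamma_1,\dots,\gamma_J)$ and $\Lambda w:=\sum_jw_ja_ja_j^\top$ for $w\in\mathbb R^J$. We first check that the usual surface integral formula needs no continuity of $\rho$.

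**Proposition 4.1** *We have $\nabla^2Q_{\mathbb E}(x)=\Lambda\gamma(x)$ for almost all $x\in U$.*

*Proof* Dominated convergence gives $\nabla Q_{\mathbb E}(x)=c+\mathbb E[T^\top\nabla\varphi(Tx+Z)]$ on $U$. Let $x,x+h\in U$. Almost surely, the segment from $Tx+Z$ to $T(x+h)+Z$ lies in $\mathcal C$, has its endpoints in chambers and misses all faces of codimension at least two. Along it, $T^\top\nabla\varphi$ changes only at walls, and crossing $W$ adds $\operatorname{sign}(u_W^\top Th)\,\kappa_WT^\top u_W$.

The substitution $z=b-T(x+th)$, with $b\in W$ and $0<t<1$, shows that $W$ is crossed with probability

$$|u_W^\top Th|\int_0^1\lambda_W(x+th)\,dt.$$

Summing over the walls, we obtain

$$\nabla Q_{\mathbb E}(x+h)-\nabla Q_{\mathbb E}(x)=\int_0^1\big(\Lambda\gamma(x+th)\big)h\,dt.$$

The claim follows from Lebesgue's differentiation theorem on lines parallel to the coordinate axes. □

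Although $\gamma_j$ may be discontinuous everywhere, it is irregular in one direction only. The proof is the Cavalieri argument of [4, Lemma 6.2], applied inside a hyperplane.

**Proposition 4.2** *There is a constant $L$ such that $|\gamma_j(x+h)-\gamma_j(x)|\le L\|h\|$ for all $j$, all $x\in\mathbb R^n$ and all $h\in a_j^\perp$. The same estimate holds for $\underline\gamma_j$ and $\overline\gamma_j$.*

*Proof* Let $W$ be a wall that contributes to $\gamma_j$. We may assume $Th\ne0$. As $u_W^\top Th=0$, we have $s\ge2$, and the convex sets $W-Tx$ and $W-Tx-Th$ lie in the same hyperplane. Every line parallel to $Th$ meets their symmetric difference in a set of length at most $2\|Th\|$. Therefore,

$$|\lambda_W(x+h)-\lambda_W(x)|\le2\alpha(2R)^{s-2}\|Th\|.$$

Summation gives the first claim. For the second, apply the first at $x+ta_j$ and take essential limits. □

The following construction is the source of all our examples.

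**Lemma 4.1** *(a) Let $v_1,\dots,v_m\in\mathbb R^n\setminus\{0\}$ and $q\in\mathbb R^m$. Let $\zeta_1,\dots,\zeta_m$ be random variables with bounded densities $p_i$ of bounded support. For any $c$ and any $d$ with positive entries, there is an admissible instance with $U=\mathbb R^n$ and*

$$Q_{\mathbb E}(x)=\mathrm{const}+c^\top x+\sum_iq_i\,\mathbb E[(v_i^\top x-\zeta_i)^+].$$

*(b) For any unit vectors $a_1,\dots,a_J$ and bounded Borel functions $g_j:\mathbb R\to\mathbb R$, there is an admissible instance with $U=\mathbb R^n$ and*

$$\nabla^2Q_{\mathbb E}(x)=\sum_jg_j(a_j^\top x)\,a_ja_j^\top\quad\text{for almost all }x\text{ with }\|x\|<1.$$

*If all $g_j$ are nonnegative and this Hessian does not vanish almost everywhere, one can take $d=q$. If the $a_j$ are pairwise nonparallel, the functions (2) satisfy $\gamma_j(x)=g_j(a_j^\top x)$ on the unit ball, up to a null set of values of $a_j^\top x$ and the omission of vanishing terms.*

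*Proof* (a) Use the lower-level constraints $-y_i\le-v_i^\top x+z_i$ and $-y_i\le z_i'$. The follower's unique solution is $y_i=(v_i^\top x-z_i+z_i')^+-z_i'$. Let each $Z_i'$ be uniform on $[0,1]$, take all $\zeta_i$ and $Z_i'$ independent, and set $Z_i:=\zeta_i+Z_i'$. The joint density $\prod_ip_i(z_i-z_i')\mathbf 1_{[0,1]}(z_i')$ is bounded and has bounded support.

(b) The Hessian in (a) is $\sum_iq_ip_i(v_i^\top x)v_iv_i^\top$ almost everywhere. Write the positive and negative parts of $g_j\mathbf 1_{[-1,1]}$ as multiples of densities, and use the vector $a_j$ for both. If all $g_j\ge0$, omitting the vanishing terms leaves only positive $q_i$.

Finally, $\varphi(b,b')=\sum_iq_i\max\{-b_i,-b_i'\}$. The walls in the hyperplane $b_i=b_i'$ have $\kappa_W=\sqrt2q_i$ and $T^\top u_W=\pm v_i/\sqrt2$, and their integrals $\lambda_W(x)$ add up to $\sqrt2p_i(v_i^\top x)$. Their contribution to (2) is thus $q_ip_i(v_i^\top x)$. □

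## 5 Properties of the Cluster Sets

Let $\mathcal D_0\subseteq\mathcal D$ consist of the Lebesgue points of $\gamma$ at which $\nabla^2Q_{\mathbb E}=\Lambda\gamma$. It has full measure in $U$. Fix $x\in U$, and let $\Gamma$ be the nonempty compact set of all limits of $\gamma(x_k)$ with $\mathcal D_0\ni x_k\to x$. Since $\gamma$ is bounded, Warga's theorem gives

$$\partial^2Q_{\mathbb E}(x)=\Lambda(\operatorname{conv}\Gamma).\tag{4}$$

For $I\subseteq\{1,\dots,J\}$, let $\Gamma_I$ be the projection of $\Gamma$ onto $\mathbb R^I$. Set $g_j(t):=\gamma_j(x+ta_j)$.

We call a Borel subset of a Euclidean space *thick* if it meets every neighborhood of the origin in a set of positive measure. The space $\{0\}$ carries the counting measure.

**Lemma 5.1** *A vector $w\in\mathbb R^I$ belongs to $\Gamma_I$ if and only if*

$$\{h\in\mathbb R^n:\ |g_j(a_j^\top h)-w_j|<\varepsilon\ \ \forall j\in I\}\tag{5}$$

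*is thick for every $\varepsilon>0$. In particular, $\min\Gamma_{\{j\}}=\underline\gamma_j(x)$ and $\max\Gamma_{\{j\}}=\overline\gamma_j(x)$.*

*Proof* Proposition 4.2 yields $|\gamma_j(x+h)-g_j(a_j^\top h)|\le L\|h\|$. The condition is therefore unchanged if $g_j(a_j^\top h)$ is replaced by $\gamma_j(x+h)$.

If it holds, we find $\mathcal D_0\ni x_k\to x$ with $\gamma_j(x_k)\to w_j$ for $j\in I$. The other coordinates converge along a subsequence, so $w\in\Gamma_I$. Conversely, let $w\in\Gamma_I$ arise from a sequence $(x_k)$ in $\mathcal D_0$. Every neighborhood of the Lebesgue point $x_k$ contains a set of positive measure on which $\gamma$ is within $\varepsilon/2$ of $\gamma(x_k)$. This gives thickness. □

For a Borel set $E\subseteq\mathbb R$, let $E^*$ be the set of points all of whose neighborhoods meet $E$ in positive measure. It is closed, and $E\setminus E^*$ is null. The set $E^*$ may be far larger than $E$, and the key step is to pass from the former to the latter.

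**Lemma 5.2** *Let $S\subseteq\mathbb R^n$ be a subspace, $I:=\{j:a_j\in S\}$, and let $E_1,\dots,E_J\subseteq\mathbb R$ be Borel sets. Assume that*

1. *$\{\xi\in S:a_j^\top\xi\in E_j\ \forall j\in I\}$ is thick in $S$, and*
2. *$\{v\in S^\perp:a_j^\top v\in E_j^*\ \forall j\notin I\}$ is thick in $S^\perp$.*

*Then $\{h:a_j^\top h\in E_j\ \forall j\}$ is thick in $\mathbb R^n$.*

*Proof* Fix $\delta>0$ and put $\chi(h):=(\delta-\|h\|)^+$. For a tuple $F=(F_1,\dots,F_J)$ of Borel subsets of $\mathbb R$, define

$$\Phi(F):=\int\chi(h)\prod_j\mathbf 1_{F_j}(a_j^\top h)\,dh.$$

We must show that $\Phi(E_1,\dots,E_J)>0$. For any subspace $Y$, Fubini's theorem gives

$$\Phi(F)=\int_Y\sigma(\xi)\prod_{a_j\in Y}\mathbf 1_{F_j}(a_j^\top\xi)\,d\xi,\qquad\sigma(\xi):=\int_{Y^\perp}\chi(\xi+v)\prod_{a_j\notin Y}\mathbf 1_{F_j}(a_j^\top\xi+a_j^\top v)\,dv.\tag{6}$$

The function $\sigma$ is continuous. Indeed, if $a_j\notin Y$, the form $v\mapsto a_j^\top v$ is nonzero on $Y^\perp$. Hence, for a constant $C$,

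$$\int_{v\in Y^\perp,\,\|v\|\le\delta}\big|\mathbf 1_{F_j}(t+a_j^\top v)-\mathbf 1_{F_j}(t'+a_j^\top v)\big|\,dv\le C\int_{-\delta}^{\delta}\big|\mathbf 1_{F_j}(t+\tau)-\mathbf 1_{F_j}(t'+\tau)\big|\,d\tau.$$

The right-hand side tends to zero as $t'\to t$, because translation is continuous in $L^1_{\rm loc}$. Continuity of $\sigma$ follows by changing one factor at a time.

Start with $F_j=E_j$ for $j\in I$ and $F_j=E_j^*$ for $j\notin I$, and apply (6) with $Y=S$. The second assumption gives $\sigma(0)>0$. By continuity and the first assumption, $\Phi(F)>0$.

Now let $F$ be any tuple with $\Phi(F)>0$ and $F_j=E_j^*$ for some $j$. Apply (6) with $Y=\mathbb Ra_j$, which contains no other $a_i$. We get

$$\int_{E_j^*}\sigma(ta_j)\,dt>0,$$

where $\sigma$ does not depend on $F_j$. The open set $\{t:\sigma(ta_j)>0\}$ therefore meets $E_j^*$, so it meets $E_j$ in positive measure. Thus $\Phi$ remains positive when $F_j$ is replaced by $E_j$. Doing this successively for all $j\notin I$ completes the proof. □

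Recall that $u:\mathbb R\to\mathbb R$ is approximately continuous at $t_0$ if $\{t:|u(t)-u(t_0)|<\varepsilon\}$ has density one at $t_0$ for every $\varepsilon>0$.

**Lemma 5.3** *There is a meagre null set $N\subset\mathbb R$, independent of $x$ and $c$, such that $t\mapsto\underline\gamma_j(x+ta_j)$ and $t\mapsto\overline\gamma_j(x+ta_j)$ are approximately continuous at $0$ whenever $a_j^\top x\notin N$.*

*Proof* For $v\in a_j^\perp$, the functions $t\mapsto\underline\gamma_j(v+ta_j)$ and $t\mapsto\overline\gamma_j(v+ta_j)$ are bounded and lower and upper semicontinuous, respectively. Hence they are approximately continuous almost everywhere and continuous outside a meagre set.

For each $j$, let $v$ range over a countable dense subset of $a_j^\perp$. Let $N$ consist of the points where one of the resulting functions is not approximately continuous. Then $N$ is null and meagre. By Proposition 4.2, the functions belonging to an arbitrary $v\in a_j^\perp$ are uniform limits of the selected ones, so they too are approximately continuous outside $N$. Now take $v=x-(a_j^\top x)a_j$. □

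**Proposition 5.1** *Let $S\subseteq\mathbb R^n$ be a subspace and $I:=\{j:a_j\in S\}$.*

*(a) There is a vector $w'=(w_j)_{j\notin I}$ with $\Gamma_I\times\{w'\}\subseteq\Gamma$.*

*(b) If $a_j^\top x\notin N$ for all $j\notin I$, this inclusion holds for every $w'\in\prod_{j\notin I}\{\underline\gamma_j(x),\overline\gamma_j(x)\}$.*

*Proof* Given $w'$, a vector $(w_j)_{j\in I}\in\Gamma_I$ and $\varepsilon>0$, put $E_j:=\{t:|g_j(t)-w_j|<\varepsilon\}$ for all $j$. The set (5) is thick and invariant under translations by $S^\perp$, so the first assumption of Lemma 5.2 holds. By Lemmas 5.1 and 5.2, it suffices to verify the second assumption.

(a) Choose $w'$ as a limit of values of the bounded mapping $S^\perp\ni v\mapsto(g_j(a_j^\top v))_{j\notin I}$ along a sequence of its Lebesgue points tending to $0$. Then $\{v\in S^\perp:a_j^\top v\in E_j\ \forall j\notin I\}$ is thick. We may replace $E_j$ by $E_j^*$, since $E_j\setminus E_j^*$ is null and $v\mapsto a_j^\top v$ is nonzero on $S^\perp$.

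(b) Suppose that $j\notin I$ and $w_j=\overline\gamma_j(x)$. The other case is symmetric. As $\overline\gamma_j(x+ta_j)$ is the essential upper limit of $g_j$ at $t$, we have

$$E_j^*\supseteq\{t:\ |\overline\gamma_j(x+ta_j)-\overline\gamma_j(x)|<\varepsilon\}.$$

By Lemma 5.3, $E_j^*$ has density one at $0$. Consequently, each set $\{v\in S^\perp:a_j^\top v\in E_j^*\}$ with $j\notin I$ has density one at the origin of $S^\perp$, and so does their intersection. □

## 6 Proof of the Main Results

*Proof of Theorem 3.2* The inclusion in $\mathcal Z(x)$ follows from (4) and Lemma 5.1. Proposition 5.1(a) with $S=\mathbb Ra_j$ gives a matrix $M_j$ such that $M_j+\mathcal I_j(x)\subseteq\partial^2Q_{\mathbb E}(x)$. Averaging these $J$ inclusions proves the lower estimate.

Let $I:=\{j:\underline\gamma_j(x)<\overline\gamma_j(x)\}$. The remaining coordinates are constant on $\Gamma$. If the vectors $a_j$, $j\in I$, are linearly independent, then $h\mapsto(a_j^\top h)_{j\in I}$ is surjective, and preimages of products of thick sets are thick. Lemma 5.1 gives $\Gamma_I=\prod_{j\in I}\Gamma_{\{j\}}$, which implies (3). □

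*Proof of Theorem 3.1* (a) Take $N$ from Lemma 5.3 and let $I:=\{j:a_j\in S(x)\}$. Proposition 5.1(b) and Lemma 5.1 show that

$$\operatorname{conv}\Gamma=\operatorname{conv}\Gamma_I\times\prod_{j\notin I}[\underline\gamma_j(x),\overline\gamma_j(x)].$$

In view of (4), the claim holds with $K(x):=\{\sum_{j\in I}w_ja_ja_j^\top:w\in\operatorname{conv}\Gamma_I\}$.

(b) If $\dim S(x)\le1$, then $|I|\le1$ and $K(x)=\sum_{j\in I}\mathcal I_j(x)$. This proves (3). The sets $\{x:a_j^\top x\in N\}$ are null and meagre, and $S(x)=\{0\}$ outside their union.

On a $C^1$ hypersurface, the function $x\mapsto a_j^\top x$ is a submersion wherever $a_j$ is not normal to the hypersurface. On that part, the preimage of $N$ is $\mathcal H^{n-1}$-null. Hence $S(x)$ lies in the normal line at almost every point.

(c) Write $K=\sum_j[t_j,t_j']\,a_ja_j^\top$ with pairwise nonparallel unit vectors. Let $E$ be a Borel set such that both $E$ and its complement meet every open interval in positive measure. Apply Lemma 4.1(b) with $g_j=t_j$ on $E$ and $g_j=t_j'$ elsewhere. Then $\mathcal Z(x)=K$ for $\|x\|<1$. On this ball, $\partial^2Q_{\mathbb E}(x)\subseteq K$ by Theorem 3.2, with equality on a dense set by (b). Since the graph of $\partial^2Q_{\mathbb E}$ is closed, equality holds throughout. □

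*Proof of Corollary 3.1* By Theorem 3.2, $\partial^2Q_{\mathbb E}(x)$ fails to be a singleton exactly when $\underline\gamma_j(x)<\overline\gamma_j(x)$ for some $j$. By Proposition 4.2, this inequality persists near $x$ in $x+a_j^\perp$. Under the additional assumption, $\partial^2Q_{\mathbb E}$ is therefore single-valued on $U$. It is then continuous, and it agrees almost everywhere with the derivative of the Lipschitz mapping $\nabla Q_{\mathbb E}$. Hence this mapping is $C^1$. □

*Proof of Theorem 3.3* *Necessity.* Suppose that $V$ is not flexible. By Theorem 3.2, we may assume that it is spanned by rank-one matrices. There are proper subspaces $S_1,\dots,S_k$ of $\operatorname{ran}V$ and a linear form $\ell$ on $\mathbb S^n$, nonzero on $V$, that vanishes at every $aa^\top\in V$ with $a\notin\bigcup_iS_i$.

The sum of a basis of $V$ consisting of matrices $aa^\top$ has range $\operatorname{ran}V$. By perturbing and scaling it, we find $M\in V$ with range $\operatorname{ran}V$ and $\ell(M)=1$. We claim that

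$$K_\varepsilon:=[0,1]M+\{M'\in V:\|M'\|\le\varepsilon\}$$

is not attainable for small $\varepsilon>0$.

Suppose that $K_\varepsilon=\partial^2Q_{\mathbb E}(x)$. By (4), there are $w,\tilde w\in\Gamma$ with $\ell(\Lambda(w-\tilde w))\ge1$. Theorem 3.2 shows that $a_ja_j^\top\in V$ whenever $w_j\ne\tilde w_j$. For a subspace $S$, put

$$D_S:=\sum_{a_j\in S}(w_j-\tilde w_j)a_ja_j^\top.$$

With $S_G:=\bigcap_{i\in G}S_i$, the inclusion-exclusion formula gives

$$\ell(\Lambda(w-\tilde w))=\sum_{\emptyset\ne G\subseteq\{1,\dots,k\}}(-1)^{|G|+1}\ell(D_{S_G}).$$

Thus $|\ell(D_{S_G})|\ge2^{-k}$ for some $G$. The range of $D_{S_G}$ lies in $S_G$, and $D_{S_G}\in K_\varepsilon-K_\varepsilon$ by Proposition 5.1(a). If this happened for a sequence $\varepsilon\to0$, a subsequence with fixed $G$ would produce a limit $tM$ with $|t|\ge2^{-k}$ and range in $S_G$. This contradicts the choice of $M$.

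*Sufficiency.* Let $V$ be flexible and let $K$ have direction space $V$. If $\dim\operatorname{ran}V\le1$, then $K$ is a rank-one zonotope and Theorem 3.1(c) applies. For $n=1$ and $K\subset(0,\infty)$, that construction has $g_1>0$ and allows $d=q$.

Now let $\dim\operatorname{ran}V\ge2$. Constant matrices can be added in Lemma 4.1(b), so we may assume $K\subset V$. The functions below depend only on the projection of $x$ onto $\operatorname{ran}V$, so we may also assume $\operatorname{ran}V=\mathbb R^n$.

*Step 1: Choice of directions.* We show that there are constants $p$ and $C$ with the following property. For every $k\in\mathbb N$, there are $J=kp$ unit vectors $a_j$ with $a_ja_j^\top\in V$, any $n$ of which are linearly independent, such that every $P\in K$ has a representation

$$P=\sum_jw_j(P)\,a_ja_j^\top,\qquad|w_j(P)|\le C/k.\tag{7}$$

The semialgebraic set $\{a:\|a\|=1,\ aa^\top\in V\}$ is a finite union of connected real-analytic manifolds [2, Proposition 2.9.10]. Discard those that lie in a proper subspace. By the identity theorem, each remaining manifold meets every proper subspace in a relatively closed, nowhere dense set. By flexibility, the remaining manifolds contain points $b_1,\dots,b_p$ such that the matrices $b_lb_l^\top$ form a basis of $V$.

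Successively choose $k$ points near each $b_l$ on its manifold, always avoiding the subspaces spanned by at most $n-1$ earlier points. This gives $k$ bases of $V$ whose coordinate functionals are bounded independently of $k$. Averaging the $k$ expansions of $P$ yields (7).

If $V=\mathbb S^n$ and $K$ consists of positive definite matrices, choose the unit vectors $b_l$ instead so that $K$ lies in the interior of the cone generated by the $b_lb_l^\top$. Finitely many suffice by compactness, and the inclusion survives small perturbations. We then obtain (7) with $w_j(P)\ge0$ and $C=\max_{P\in K}\operatorname{tr}P$.

*Step 2: Reaching one matrix without leaving $K$.* Fix $P_0\in K$ and $\delta>0$ such that $P_0+M'\in K$ for all $M'\in V$ with $\|M'\|\le\delta$. Fix $k\ge4nC/\delta$ and put $e_j(P):=w_j(P)-w_j(P_0)$, so that $|e_j(P)|\le2C/k$. By the independence in Step 1, there is $\eta\in(0,1]$ with

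$$\max_{j\in I}|a_j^\top h|\ge\eta\|h\|\qquad\text{for all }h\text{ and all }I\text{ with }|I|=n.\tag{8}$$

Choose $\varepsilon>0$ with $2Cp(1-\eta^\varepsilon)\le\delta/2$, and set $\tau(t):=\min\{1,|t|^\varepsilon\}$. For $P\in K$, define

$$H_P(h):=P_0+\sum_je_j(P)\big(1-\tau(a_j^\top h)\big)a_ja_j^\top.$$

This mapping is continuous and satisfies $H_P(0)=P$. For $h\ne0$ and $\vartheta:=\tau(\|h\|)$, we have

$$H_P(h)=(1-\vartheta)P+\vartheta\Big(P_0+\sum_je_j(P)\Big(1-\frac{\tau(a_j^\top h)}\vartheta\Big)a_ja_j^\top\Big).$$

All factors $1-\tau(a_j^\top h)/\vartheta$ lie in $[0,1]$. By (8), at most $n-1$ of them exceed $1-\eta^\varepsilon$. The norm of the last sum is therefore at most

$$2C(n-1)/k+2Cp(1-\eta^\varepsilon)\le\delta.$$

By convexity, $H_P(h)\in K$ for all $h$.

*Step 3: Reaching all matrices.* Let $(P_\nu)_{\nu\ge1}$ be a sequence in $K$ that accumulates at every point of $K$. Choose a unit vector $v$ and a number $\beta>0$ with $3\beta<\eta\min_j|a_j^\top v|$. Define

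$$g_j(t):=w_j(P_0)+\sum_{\nu\ge1}e_j(P_\nu)\Big(1-\tau\Big(\frac{t-\beta^\nu a_j^\top v}{\beta^{2\nu}}\Big)\Big),\qquad H(x):=\sum_jg_j(a_j^\top x)\,a_ja_j^\top.$$

For a given $x$, call $j$ *active at level $\nu$* if $|a_j^\top(x-\beta^\nu v)|<\beta^{2\nu}$. Only active pairs $(j,\nu)$ contribute to $H(x)-P_0$. As $\beta^{2\nu}\le\beta^{\nu+1}$, activity implies

$$2\beta^{\nu+1}/\eta<|a_j^\top x|<2\beta^\nu.\tag{9}$$

Hence each index is active at no more than one level. Every value of $g_j$ is thus a convex combination of $w_j(P_0)$ and one $w_j(P_\nu)$. In particular, $g_j$ is bounded, and it is nonnegative in the positive definite case.

We claim that $H(x)\in K$ for all $x$. This is clear if no index is active. Otherwise, let $\nu$ be the smallest level with an active index. Fewer than $n$ indices are active at larger levels: if not, (8) and (9) would give $\|x\|<2\beta^{\nu+1}/\eta$, contrary to (9) at level $\nu$. There are two cases.

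- Fewer than $n$ indices are active at level $\nu$. Then $\|H(x)-P_0\|\le2n\cdot2C/k\le\delta$, so $H(x)\in K$.
- At least $n$ indices are active at level $\nu$. Then $\|x-\beta^\nu v\|<\beta^{\nu+1}/\eta$ by (8), and so $|a_j^\top x|>2\beta^{\nu+1}$ for all $j$. By (9), no index is active at a larger level. Hence $H(x)=H_{P_\nu}(\beta^{-2\nu}(x-\beta^\nu v))\in K$.

Apply Lemma 4.1(b) to the functions $g_j$. Since null sets may be ignored in (1), the claim gives $\partial^2Q_{\mathbb E}(0)\subseteq K$. On the other hand, $H$ is continuous near $\beta^\nu v$ and takes the value $P_\nu$ at that point. Thus $\nabla^2Q_{\mathbb E}(\beta^\nu v)=P_\nu$, which proves $K\subseteq\partial^2Q_{\mathbb E}(0)$. □

*Proof of Corollary 3.2* The listed sets are attainable by Theorems 3.1(c) and 3.3. Conversely, for any three pairwise nonparallel vectors in $\mathbb R^2$, the matrices $aa^\top$ form a basis of $\mathbb S^2$. If $\partial^2Q_{\mathbb E}(x)$ has empty interior, Theorem 3.2 therefore allows at most two indices with $\underline\gamma_j(x)<\overline\gamma_j(x)$. Their vectors $a_j$ are linearly independent, so (3) holds. □

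**Remark 6.1** In Step 3, the set where $g_j\ne w_j(P_0)$ has density zero at the origin. Hence $\nabla Q_{\mathbb E}$ is differentiable at $0$ with derivative $P_0$, although $\partial^2Q_{\mathbb E}(0)=K$. The observation in [4, Sect. 7] that the generalized Hessian is a singleton on $\mathcal D$ thus requires strict differentiability of the gradient. This does not affect [4, Theorem 7.1].

## 7 A Second-Order Condition with a Single Matrix

Consider the minimization of $Q_{\mathbb E}$ over a nonempty polyhedron $X\subseteq U$. A KKT point is a point $\bar x\in X$ at which $-\nabla Q_{\mathbb E}(\bar x)$ is normal to $X$. Its critical cone $\mathcal K(\bar x)$ consists of the tangent directions orthogonal to $\nabla Q_{\mathbb E}(\bar x)$. For an admissible instance, [4, Theorem 7.1] states that a KKT point is a strict local minimizer of order two if

$$h^\top Mh>0\qquad\forall M\in\partial^2Q_{\mathbb E}(\bar x),\ h\in\mathcal K(\bar x)\setminus\{0\}.\tag{10}$$

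This condition can be hard to check even if all wall integrals are known in closed form. A related hardness result, for the injectivity of ReLU layers, is proved in [8].

**Proposition 7.1** *Deciding (10) is coNP-hard, already for the instances of Lemma 4.1(a) with rational data, all $\zeta_i$ uniform on $[0,1]$, $X=\mathbb R^n$, $c=0$ and $\bar x=0$.*

*Proof* Take a loopless digraph on $\{1,\dots,p\}$ with $e\ge1$ arcs, and an integer $k\ge1$. Deciding whether it has an acyclic set of at least $k$ arcs is NP-complete, being equivalent to the feedback arc set problem [10].

We have $\mathbb E[(t-\zeta_i)^+]=\frac12(t^+)^2$ for $t\le1$, and $t^2=(t^+)^2+((-t)^+)^2$. Hence there is an instance of polynomial size for which, near $0$ and up to a constant,

$$2Q_{\mathbb E}(x_0,\dots,x_p)=(k-\tfrac12)x_0^2+e(x_0^+)^2+7e^2\sum_{i=1}^px_i^2-\sum_{\text{arcs }(i,l)}\big((x_0+x_i-x_l)^+\big)^2.$$

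The set $\partial^2Q_{\mathbb E}(0)$ is the convex hull of the Hessians on the open cones where $x_0$ and all $x_0+x_i-x_l$ have fixed signs. On such a cone, let $G$ be the set of arcs with positive sign. The upper left entry of the Hessian is

$$k-\tfrac12+e\,\mathbf 1_{\{x_0>0\}}-|G|.$$

The rest of its first row has squared norm at most $2e^2$, and the lower right block has eigenvalues at least $5e^2$. The Schur complement of that block thus differs from the upper left entry by at most $2/5$. As this entry lies in $\mathbb Z+\frac12$, the Hessian is positive definite exactly when the entry is positive.

The entry is always positive if $x_0>0$. If $x_0<0$, then $G$ is acyclic, and a topological ordering shows that every acyclic arc set is contained in such a set $G$. Thus (10) holds if and only if all acyclic arc sets have fewer than $k$ elements. □

A rank-one zonotope has a least element in the semidefinite order. For $\mathcal Z(x)$, it is

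$$\underline H(x):=\sum_j\underline\gamma_j(x)\,a_ja_j^\top.$$

**Theorem 7.1** *Consider an admissible instance and a nonempty polyhedron $X\subseteq U$. At any KKT point $\bar x$, the condition*

$$h^\top\underline H(\bar x)h>0\qquad\forall h\in\mathcal K(\bar x)\setminus\{0\}\tag{11}$$

*implies (10). With all other data fixed, the following holds for almost every $c\in\mathbb R^n$: at every KKT point, $\mathcal K(\bar x)$ is a subspace and (10) is equivalent to (11).*

*Proof* The first claim follows from $\partial^2Q_{\mathbb E}(\bar x)\subseteq\mathcal Z(\bar x)$. For the second, we use a perturbation argument in the spirit of [13].

The Lipschitz mapping $G:=\nabla Q_{\mathbb E}-c$ does not depend on $c$. Let $X'$ be a nonempty face of $X$ with direction space $Y$. On $\operatorname{ri}X'$, the normal cone of $X$ is a fixed cone $\mathcal N$ that spans $Y^\perp$. Call a pair $(x,v)\in\operatorname{ri}X'\times\mathcal N$ exceptional if $v\notin\operatorname{ri}\mathcal N$, or if $a_j^\top x\in N$ for some $a_j\notin Y^\perp$.

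The exceptional pairs form a null set in the $n$-dimensional affine space $\operatorname{aff}X'\times Y^\perp$. Their image under the Lipschitz mapping $(x,v)\mapsto-G(x)-v$ is therefore null in $\mathbb R^n$. Let $c$ avoid these images for all faces.

If $\bar x\in\operatorname{ri}X'$ is a KKT point, then $(\bar x,-\nabla Q_{\mathbb E}(\bar x))$ is not exceptional. Hence $\mathcal K(\bar x)=Y$ and $S(\bar x)\subseteq Y^\perp$. By Theorem 3.1(a), $\partial^2Q_{\mathbb E}(\bar x)$ contains a matrix

$$M=M_0+\sum_{a_j\notin S(\bar x)}\underline\gamma_j(\bar x)\,a_ja_j^\top$$

in which the range of $M_0$ lies in $Y^\perp$. For $h\in Y$, we have $h^\top Mh=h^\top\underline H(\bar x)h$. Thus (10) implies (11). □

**Remark 7.1** Some cost vectors must be excluded. In Example 3.1 with $J=5$, $c=0$ and $X=\mathbb R^2$, every limiting Hessian at the origin is a sum of at least two of the matrices $a_ja_j^\top$. Hence (10) holds there, although $\underline H(0)=0$.

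## 8 Conclusions

For a bounded density with bounded support, the generalized Hessian of the leader's expected cost is much more rigid than that of an arbitrary function with Lipschitz gradient. The sets that occur on a set of positive measure are exactly the rank-one zonotopes. At a single point, any compact convex set with nonempty interior can occur, but the direction space is always spanned by rank-one matrices.

The classification at a single point is complete for $n\le2$ and for flexible direction spaces. For $n\ge3$, we have not determined all attainable sets whose direction space is spanned by rank-one matrices without being flexible. A first open case is the span of the four matrices $aa^\top$ associated with four vectors in general position in $\mathbb R^3$.
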